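\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Sequential equilibria in discounted semi-Markov games with finitely many types and actions and a Borel public state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study discounted semi-Markov games with finitely many players, bounded general-sum rewards and private information on all sides. The public state lies in a Borel space and may record the sojourn times. The semi-Markov kernel may depend on the private types, and actions need not be observed. We assume that the sets of types and actions are finite at each decision epoch, that the players have perfect recall, and that the process does not explode. We prove that a sequential equilibrium exists, without public randomization and without any continuity or nonatomicity condition on the kernel. The equilibrium payoffs are given by the largest solution of a set-valued optimality equation, and each of them is attained by a recursion on beliefs and promised payoffs. For two-player zero-sum games this yields the value, its optimality equation and recursive optimal policies, extending the theorem of Chen, Guo and Liao for finite states and one informed player. Finally, we construct a two-player general-sum game with six states, observed sojourn times and countably many types on one side that has no Nash equilibrium.

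\medskip
\noindent{\bf Key Words.} semi-Markov games, incomplete information, sequential equilibrium, optimality equation, optimal policy

\medskip
\noindent{\bf MSC 2020 Subject Classification.} Primary: 91A27, 91A15; secondary: 91A25, 90C40, 28B20

\section{Introduction}

Since the work of Aumann and Maschler \cite{AM}, zero-sum games with incomplete information have been analysed by a recursion on the posterior distribution of the unknown parameter. This recursion gives the informed player an optimal policy. The uninformed player uses the dual game of De Meyer \cite{DM}, whose state is a vector of payoffs, one for each type. Duality was extended to stochastic games by Rosenberg \cite{Ros} and to repeated games with correlated types on both sides by Gensbittel and Oliu-Barton \cite{GO}. See Hor\'ak et al.\ \cite{HBKK} for finite one-sided partially observable games, and Mertens, Sorin and Zamir \cite{MSZ} for the general theory.

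Chen, Guo and Liao \cite{CGL} brought this approach to semi-Markov games, where the time between decisions has an arbitrary law. Their main theorem \cite[Theorems 3.1, 3.4, 4.1 and 5.9]{CGL} states that the discounted game has a value, that the value satisfies an optimality equation, and that both players have optimal policies. Their game has two players with opposite interests, finitely many states, types and actions, and observed actions. Only Player 1 has a type. This type is fixed and does not affect the kernel, and policies do not use the sojourn times.

In a semi-Markov model it is natural to let the kernel depend on the types and to let the players watch the clock. The sojourn times then form an informative public signal with a continuum of values, even if there are finitely many physical states. If the game is not zero-sum, the existence of an equilibrium becomes a delicate question. Sequential equilibria exist when all signals are finite (Kreps and Wilson \cite{KW}, Fudenberg and Levine \cite{FL}). With a Borel state and no private information, subgame-perfect equilibria exist by the theorem of Mertens and Parthasarathy \cite{MP}; see also He and Sun \cite{HS15}. With private information and infinite signal sets, Myerson and Reny \cite{MR} obtain perfect conditional $\eps$-equilibria in regular projective games. Greinecker, Meier and Podczeck \cite{GMP} obtain exact sequential equilibria when the signals have conditional densities that can be absorbed into the payoffs. Conditions of this kind go back to Milgrom and Weber \cite{MW}, who require the joint law of the signals to be dominated by a product measure. That requirement fails as soon as two players observe the same nonatomic random variable. For unrestricted information structures, even static games may have no measurable equilibrium (Simon \cite{Sim}, Hellman \cite{Hel}).

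We know of no exact existence theorem that allows both private types and an arbitrary Borel public state in a general-sum dynamic game. This paper proves one. Our standing assumptions are finitely many players, finite type and action sets at each epoch, bounded Borel reward rates, perfect recall and non-explosion. There are three contributions.

1) Such a game has a sequential equilibrium (Theorem \ref{thm:seq}). Types may be correlated, may evolve and may affect the kernel, and actions may be hidden. The kernel is only assumed to be Borel, and no correlation or communication device is added. All sequential equilibrium payoffs are characterized by an optimality equation (Theorem \ref{thm:OE}) and are attained by one Borel recursion.

2) For two-player zero-sum games in this class we obtain the value, the uniqueness of the solution of its optimality equation, and recursive optimal policies (Theorem \ref{thm:zs}). The theorem of \cite{CGL} is a special case. We also correct the recursion given there for the uninformed player (Remark \ref{rem:err}).

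3) The finiteness of the type sets cannot be dropped from the general theorem. With countably many types on one side, a single observed sojourn time can destroy every Nash equilibrium of a two-player game (Theorem \ref{thm:ex}). It is already known that finite action sets cannot be replaced by compact ones under mere continuity assumptions, since subgame-perfect equilibria may then fail to exist \cite{HRR}.

Several ingredients are borrowed. Our operator is a version of that of Abreu, Pearce and Stacchetti \cite{APS}; for recursions with a common belief as state, see \cite{CK,OTT}. Decreasing iteration and measurable choice are used as in \cite{MP}. Consistent beliefs are described by limits of ratios, as in \cite{KW,KR}. The argument of \cite{MP} does not carry over, however. There one fixes a selection of continuation payoffs and solves a finite game. Here the available continuation payoffs depend on the posterior, hence on the mixed actions being sought, and they need not form a convex set. Lyapunov's theorem restores convexity only on the nonatomic part of the kernel. The atomic part has been treated separately before, for stationary equilibria under complete information \cite{HS17}. Our main new step is Lemma \ref{lem:tree}, which solves one fixed point problem on the whole tree of histories that pass through atoms only.

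Section 2 describes the model. Section 3 solves the optimality equation, and Section 4 constructs the equilibria. Section 5 treats zero-sum games. Section 6 contains the counterexample.

\section{The game model and preliminaries}

{\bf Notation and tools.} A Borel space is a Borel subset of a Polish space. For a finite set $I$ and $x\in\RR^I$, put $\|x\|=\sum_{s\in I}|x_s|$. Besides the Kakutani--Fan--Glicksberg fixed point theorem \cite{Gli}, we use the following facts, in which $X$ and $S$ are Borel spaces.

\begin{itemize}
\item[(F1)] \cite[Theorems 18.18 and 28.8]{Kec} Let $Y$ be Polish and let $D\subset X\times Y$ be a Borel set with compact sections $D_x$. Then the projection of $D$ on $X$ is Borel, there is a Borel selector $x\mapsto y(x)\in D_x$ on this projection, and $x\mapsto D_x$ is a Borel map into the space of compact sets.
\item[(F2)] \cite{Mer} Let $\lambda$ be a stochastic kernel on $S$ given $X$. Let $F(x,s)\subset\RR^d$ be nonempty, compact and uniformly bounded, with Borel graph. Let $D$ be the set of pairs $(x,\int\phi(s)\lambda(\dd s|x))$, where $\phi$ is a Borel selector of $F(x,\cdot)$. Then $D$ is Borel, and there is a Borel map $\phi:D\times S\to\RR^d$ with $\phi(x,y,s)\in F(x,s)$ and $\int\phi(x,y,s)\lambda(\dd s|x)=y$.
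\item[(F3)] \cite{Art} Let $\lambda$ be a finite measure on $S$, and let $\phi^m:S\to\RR^d$ be uniformly bounded Borel maps with $\int\phi^m\dd\lambda\to y$. Then there is a Borel map $\phi$ such that $\int\phi\,\dd\lambda=y$ and $\phi(s)$ is a limit point of $(\phi^m(s))_m$ for almost every $s$.
\item[(F4)] (Lyapunov--Richter, see \cite{Hil}) If $\lambda$ is finite and nonatomic and $F(s)\subset\RR^d$, the integrals of the integrable maps $\phi$ with $\phi(s)\in F(s)$ almost everywhere form a convex set.
\end{itemize}

There are $N$ players, indexed by $j$. The model is the collection
\begin{equation}\label{model}
\{S,\ (K_n^j),\ (A_n^j),\ Q_n(\dd t,\dd i',k'|i,k,a),\ c_n^j(i,k,a)\},\qquad n\geq0.
\end{equation}
Here $S$ is a Borel space of public states. The nonempty finite sets $K_n^j$ and $A_n^j$ contain the types and actions of Player $j$ at epoch $n$, and $K_n=\prod_jK_n^j$, $A_n=\prod_jA_n^j$. The semi-Markov kernel $Q_n$ is a Borel stochastic kernel on $\RR_+\times S\times K_{n+1}$ given $S\times K_n\times A_n$. The reward rates $c_n^j$ are Borel, with $|c_n^j|\leq c^*$. We fix a discount rate $\alpha>0$ and put $M=c^*/\alpha$.

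The game $G(i_0,p)$ starts at time $T_0=0$ in state $i_0$, with a type profile $k_0$ drawn from $p$. At the $n$-th decision epoch $T_n$, everyone observes $i_n$, and Player $j$ also observes $k_n^j$. The players choose their actions simultaneously. Then $(T_{n+1}-T_n,i_{n+1},k_{n+1})$ is drawn from $Q_n(\cdot|i_n,k_n,a_n)$, and Player $j$ earns $c_n^j(i_n,k_n,a_n)$ per unit of time until $T_{n+1}$. Apart from his own actions, a player observes only the public states and his own types.

\begin{ass}\label{ass}
(i) (Perfect recall.) There are Borel maps $\rho_n^j:S\times K_{n+1}^j\to K_n^j\times A_n^j$ such that, for all $(i,k,a)$, we have $\rho_n^j(i',k^{\prime j})=(k^j,a^j)$ almost surely under $Q_n(\cdot|i,k,a)$.

(ii) (Non-explosion.) Whenever the actions are given by Borel rules $a_m=\varphi_m(i_m,k_m)$, the sum of the sojourn times is almost surely infinite, from every starting point $(n,i,k)$.
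\end{ass}

We write $\rho_n(i',k')\in K_n\times A_n$ for the pair obtained by combining the maps $\rho_n^j$. In the model of \cite{CGL}, $N=2$, $c^2=-c^1$, the type of Player 1 is constant, $K_n^2$ is a singleton, and the public state consists of the physical state and the last pair of actions. Part (i) is then clear, and part (ii) follows from \cite[Assumption 2.2 and Proposition 2.3]{CGL}. Sojourn times become observable if the last one is added to the public state. Hidden actions and finitely many private signals per epoch are covered by taking a player's type to be his private history.

\begin{defn}
A \emph{prescription} at epoch $n$ is a family $\mu$ of probabilities $\mu^j(\cdot|u)$ on $A_n^j$, one for each $j$ and $u\in K_n^j$. We write $\MM_n$ for the set of prescriptions and put $\mu(a|k)=\prod_j\mu^j(a^j|k^j)$. A \emph{policy} $\pi^j$ of Player $j$ assigns, in a Borel way, a probability $\pi^j(\cdot|h,u)$ on $A_n^j$ to each public history $h=(i_0,\dots,i_n)$ and type $u\in K_n^j$. A profile $\pi$ thus gives a prescription $\pi(h)$ at each $h$. Prescriptions and profiles are \emph{completely mixed} if all their entries are positive.
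\end{defn}

By perfect recall, $(h,k_n^j)$ determines the earlier types and actions of Player $j$, so this form of policy involves no loss. Throughout, $i$ denotes the last state of $h$.

Let $\lambda_n(\cdot|i)$ be the average over $(k,a)$ of the laws of $i'$ under $Q_n(\cdot|i,k,a)$. The measurable Radon--Nikodym theorem gives a jointly Borel function $f_n$, with $0\leq f_n\leq|K_n||A_n|$, such that
\[
\int_{t\in\RR_+}e^{-\alpha t}Q_n(\dd t,\dd i',k'|i,k,a)=f_n(i',k'|i,k,a)\lambda_n(\dd i'|i).
\]
We fix any version that vanishes unless $(k,a)=\rho_n(i',k')$. The expected discounted reward of one sojourn is
\[
r_n^j(i,k,a)=\frac{c_n^j(i,k,a)}{\alpha}\Big(1-\int\sum_{k'}f_n(i',k'|i,k,a)\lambda_n(\dd i'|i)\Big).
\]
The next proposition replaces the usual contraction property.

\begin{prop}\label{prop:beta}
Put $\beta_n^0=1$ and
\[
\beta_n^{m+1}(i,k)=\max_a\int\sum_{k'}f_n(i',k'|i,k,a)\beta_{n+1}^m(i',k')\lambda_n(\dd i'|i).
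\]
Under Assumption \ref{ass}, $\beta_n^m(i,k)\to0$ as $m\to\infty$, for all $(n,i,k)$.
\end{prop}

\begin{proof}
The functions $\beta_n^m$ decrease in $m$. Since $A_n$ is finite, their limits $\beta_n$ satisfy the same recursion. Let $\varphi_n(i,k)$ be the first action attaining the maximum in the limit recursion. Under these rules, starting from $(n,i,k)$,
\[
\beta_n(i,k)=\mathbb E\big[e^{-\alpha(T_{n+m}-T_n)}\beta_{n+m}(i_{n+m},k_{n+m})\big]\leq\mathbb E\big[e^{-\alpha(T_{n+m}-T_n)}\big].
\]
The right side tends to $0$ by Assumption \ref{ass}(ii).
\end{proof}

For the process started at epoch $n$ from the public history $h$ and the type profile $k$, put
\[
J^j(h,k;\pi)=\mathbb E^\pi_{h,k}\Big[\sum_{m\geq n}\int_{T_m}^{T_{m+1}}e^{-\alpha(t-T_n)}c_m^j(i_m,k_m,a_m)\dd t\Big].
\]
This function is Borel, is bounded by $M$ in absolute value, and satisfies
\begin{equation}\label{J}
J^j(h,k;\pi)=\sum_a\pi(h)(a|k)\Big[r_n^j(i,k,a)+\int\sum_{k'}f_n(i',k'|i,k,a)J^j((h,i'),k';\pi)\lambda_n(\dd i'|i)\Big].
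\end{equation}
The payoff of Player $j$ in $G(i_0,p)$ is $\sum_kp(k)J^j(i_0,k;\pi)$. This makes sense for any \emph{weight} $p\in\RR_+^{K_0}$, and we do not require $\|p\|=1$. The game $G_n(i,p)$ started at epoch $n$ is defined likewise. It is again of the form (\ref{model}), so all our results apply to it.

Bayes' rule without normalization is the map
\begin{equation}\label{Lambda}
\Lambda_n(i,p,\mu,i')(k')=p(k)\mu(a|k)f_n(i',k'|i,k,a),\qquad (k,a)=\rho_n(i',k').
\end{equation}
A profile $\pi$ generates the weights $p^\pi(i_0)=p$ and $p^\pi(h,i')=\Lambda_n(i,p^\pi(h),\pi(h),i')$. A weight $p$ gives type $u$ of Player $j$ the belief
\[
P_u^j(p)(k)=\frac{\one_{\{k^j=u\}}\,p(k)}{\sum_{l:\,l^j=u}p(l)},\qquad 0/0:=0.
\]
These beliefs incorporate the discount factor: they are conditional on the survival of an independent exponential clock of rate $\alpha$. When sojourn times are public, they are the ordinary posteriors. The following is the definition of Kreps and Wilson \cite{KW}, imposed at every public history.

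\begin{defn}\label{def:seq}
A \emph{sequential equilibrium} of $G(i_0,p)$ is a profile $\pi$ together with beliefs $B(h)=(B_u^j(h))_{j,u}$ such that:
\begin{itemize}
\item[(i)] there are completely mixed profiles $\pi_r$ with $\pi_r(h)\to\pi(h)$ and $P(p^{\pi_r}(h))\to B(h)$ for every $h$;
\item[(ii)] for all $h,j,u$ and every policy $\sigma$ of Player $j$,
\[
\sum_kB_u^j(h)(k)J^j(h,k;\sigma,\pi^{-j})\leq\sum_kB_u^j(h)(k)J^j(h,k;\pi)=:z_u^j(h).
\]
\end{itemize}
The \emph{payoff vector} of the equilibrium is $z(i_0)$.
\end{defn}

A type has the zero belief, and by convention the payoff $0$, only if its weight at $h$ is zero under every profile. Since $B(i_0)=P(p)$, every sequential equilibrium is a Nash equilibrium.

\section{The optimality equation and existence of its solution}

The main conclusion of this section is Theorem \ref{thm:OE}. We need three pieces of notation to state it. Let $I_n$ be the set of pairs $(j,u)$ with $u\in K_n^j$, and let $I_n^+$ be the set of triples $(j,u,b)$ with $(j,u)\in I_n$ and $b\in A_n^j$. Put $Z_n=[-M,M]^{I_n}$ and $Y_n=[-M,M]^{I_n^+}$.

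\medskip\noindent
i) \emph{Generalized weights.} Let $I$ be finite. We identify a vector $x\in\RR_+^I$ of support $C$ with the family of its monomials $(\prod_{s\in C}x_s^{m_s})_{m\in\mathbb Z^C}$. This is a point of the compact metrizable space $\bigsqcup_{C\subset I}[0,\infty]^{\mathbb Z^C}$. Let $\WW(I)$ be the closure of $\RR_+^I$ in that space. A sequence of vectors converges in $\WW(I)$ if and only if its support is eventually constant and each monomial has a limit in $[0,\infty]$. On the vectors with a given support this is the usual topology. In particular, the embedding is Borel.

Put $\XX_n=\WW(K_n)$. Let $\HH_n$ be the closure in $\WW(K_n\sqcup I_n^+)$ of the set of pairs $(p,\mu)$ with $p\in\RR_+^{K_n}$ and $\mu\in\MM_n$ completely mixed. The maps sending such a pair to
\[
p\in\XX_n,\qquad\mu\in\MM_n,\qquad\Lambda_n(i,p,\mu,i')\in\XX_{n+1}
\]
take convergent sequences to convergent sequences. For the last map, this is because each coordinate in (\ref{Lambda}) is a constant times a monomial. They therefore extend continuously to $\eta\in\HH_n$, and we denote the extensions by $\xi_\eta$, $\mu_\eta$ and $\Lambda_n(i,\eta,i')$. The last is Borel in $(i,i')$ and continuous in $\eta$, hence jointly Borel. Similarly $P$ extends continuously to $\XX_n$, because each of its nonzero coordinates is the reciprocal of a sum of ratios $p(l)/p(k)$. Each $P_u^j(\xi)$ is a probability or zero.

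\medskip\noindent
ii) \emph{One-step payoffs.} For $\eta\in\HH_n$ and $(j,u,b)\in I_n^+$, put
\begin{align*}
W_{u,b}^j(k,a)&=P_u^j(\xi_\eta)(k)\,\one_{\{a^j=b\}}\prod_{l\neq j}\mu_\eta^l(a^l|k^l),\\
g_{u,b}^j(i,\eta)&=\sum_{k,a}W_{u,b}^j(k,a)r_n^j(i,k,a),\\
\ell_{u,b,v}^j(i,\eta,i')&=\sum_{k,a}W_{u,b}^j(k,a)\sum_{k':\,k^{\prime j}=v}f_n(i',k'|i,k,a),\qquad v\in K_{n+1}^j.
\end{align*}
Let $L(i,\eta,i')$ be the linear map given by $(Lw)_{u,b}^j=\sum_v\ell_{u,b,v}^jw_v^j$. For each $n$, the maps $g$ and $L$ are bounded, Borel and continuous in $\eta$. Moreover,
\begin{gather}
|g_{u,b}^j(i,\eta)|+M\int\sum_v\ell_{u,b,v}^j(i,\eta,i')\lambda_n(\dd i'|i)\leq M,\label{bound}\\
\sum_{k,a}W_{u,b}^j(k,a)f_n(i',k'|i,k,a)=\sum_v\ell_{u,b,v}^j(i,\eta,i')\,P_v^j(\Lambda_n(i,\eta,i'))(k').\label{bayes}
\end{gather}
The bound (\ref{bound}) follows from the definition of $r_n^j$. By continuity, it suffices to check (\ref{bayes}) for $\eta=(p,\mu)$ with $\mu$ completely mixed. Fix $v$ and consider the left side on the set $\{k':k^{\prime j}=v\}$. It vanishes there unless $\rho_n^j(i',v)=(u,b)$ and $u$ has positive weight. In that case it equals $\Lambda_n(i,p,\mu,i')(k')$ divided by $\mu^j(b|u)\sum_{k:k^j=u}p(k)$. In both cases it is proportional to $\Lambda_n$ on this set and has total mass $\ell_{u,b,v}^j$. This proves (\ref{bayes}).

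\medskip\noindent
iii) \emph{The operator.} A \emph{family} is a sequence $E=(E_n)$ of sets $E_n\subset S\times\XX_n\times Z_n$. Inclusions and intersections are taken term by term, and $E^0$ denotes the largest family. We call $E$ \emph{regular} if each $E_n$ is Borel and has a compact section at each $i\in S$. We call it \emph{admissible} if it is regular and, for every $(n,i,\xi)$, there is a $z$ with $(i,\xi,z)\in E_n$.

An \emph{$E$-continuation} of $(i,\eta)\in S\times\HH_n$ is a Borel map $w:S\to Z_{n+1}$ such that
\[
(i',\Lambda_n(i,\eta,i'),w(i'))\in E_{n+1}\qquad\text{for all }i'\in S.
\]
For $\eps\geq0$, let $(\TT_\eps E)_n$ be the set of $(i,\xi,z)$ for which there are $\eta\in\HH_n$ with $\xi_\eta=\xi$ and an $E$-continuation $w$ of $(i,\eta)$ such that the vector
\begin{equation}\label{y}
y=g(i,\eta)+\int L(i,\eta,i')w(i')\lambda_n(\dd i'|i)
\end{equation}
satisfies
\begin{equation}\label{opt}
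z_u^j=\max_by_{u,b}^j\leq\sum_b\mu_\eta^j(b|u)\,y_{u,b}^j+\eps,\qquad(j,u)\in I_n.
\end{equation}
We then call $(\eta,w)$ a \emph{witness} for $(i,\xi,z)$. By (\ref{bound}), $y\in Y_n$, so $\TT_\eps E$ is a family. It increases with $E$ and with $\eps$. Put $\TT=\TT_0$.

\begin{thm}\label{thm:OE}
For the model (\ref{model}) under Assumption \ref{ass}, the family $E^*=\bigcap_m\TT^mE^0$ is admissible and satisfies the optimality equation
\[
E^*=\TT E^*.
\]
It contains every family $E$ with $E\subset\TT E$. There are Borel maps $\eta_n^*:E_n^*\to\HH_n$ and $w_n^*:E_n^*\times S\to Z_{n+1}$ such that $(\eta_n^*(e),w_n^*(e,\cdot))$ is a witness for each $e\in E_n^*$. If the data of the model, including $\rho_n$ and $f_n$, do not depend on $n$, then neither does $E_n^*$, and these maps can be chosen independent of $n$.
\end{thm}

The proof is given at the end of the section, after three lemmas. For an admissible family $E$ and a Borel set $C\subset S$, put
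\[
\Phi_C^E(i,\eta)=\Big\{\int_CL(i,\eta,i')w(i')\lambda_n(\dd i'|i):\ w\text{ is an $E$-continuation of }(i,\eta)\Big\}.
\]
This is a nonempty subset of $Y_n$, by (F1) and (\ref{bound}). Put also
\[
F^E(i,\eta,i')=\{L(i,\eta,i')z':\ (i',\Lambda_n(i,\eta,i'),z')\in E_{n+1}\}.
\]
These sets are nonempty, compact and uniformly bounded, and their graph is Borel by (F1).

Suppose that $\phi$ is Borel and $\phi(i')\in F^E(i,\eta,i')$ for almost every $i'\in C$. On the Borel set where this holds, (F1) selects a point $z'$ as above with $Lz'=\phi(i')$. Elsewhere we use an arbitrary $E$-continuation. Hence $\Phi_C^E(i,\eta)$ is exactly the set of integrals over $C$ of such maps $\phi$.

\begin{lem}\label{lem:closed}
(a) Let $E^1\supset E^2\supset\cdots$ be admissible, with intersection $E$. Then $E$ is admissible. If $\eta^m\to\eta$, $x^m\to x$ and $x^m\in\Phi_C^{E^m}(i,\eta^m)$, then $x\in\Phi_C^E(i,\eta)$. In particular, $\Phi_C^E(i,\cdot)$ has a closed graph for every admissible $E$.

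(b) If $E$ is admissible and $\lambda_n(\cdot|i)$ has no atom in $C$, then $\Phi_C^E(i,\eta)$ is convex.
\end{lem}

\begin{proof}
A decreasing sequence of nonempty compact sets has a nonempty compact intersection, so $E$ is admissible. Let $w^m$ be a continuation that gives $x^m$. By (F3), $x=\int_C\phi(i')\lambda_n(\dd i'|i)$, where $\phi(i')$ is a limit point of $L(i,\eta^m,i')w^m(i')$ for almost every $i'\in C$. Fix such an $i'$. Take a subsequence that realizes this limit point and along which $w^m(i')$ converges to some $z'$. Then $\phi(i')=L(i,\eta,i')z'$.

For $m\geq s$, the pair $(\Lambda_n(i,\eta^m,i'),w^m(i'))$ lies in the compact section of $E_{n+1}^s$ at $i'$. So does its limit $(\Lambda_n(i,\eta,i'),z')$. As $s$ is arbitrary, $\phi(i')\in F^E(i,\eta,i')$. This proves (a). Part (b) is (F4).
\end{proof}

\begin{lem}\label{lem:meas}
If $E$ is admissible and $\eps\geq0$, then $\TT_\eps E$ is regular. Moreover, witnesses $(\eta(e),w(e,\cdot))$ for the points $e\in(\TT_\eps E)_n$ can be chosen with $\eta$ Borel and $w$ jointly Borel.
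\end{lem}

\begin{proof}
Let $D$ be the set of $(i,\xi,z,\eta,x)\in S\times\XX_n\times Z_n\times\HH_n\times Y_n$ such that $\xi_\eta=\xi$, $x\in\Phi_S^E(i,\eta)$, and (\ref{opt}) holds for $y=g(i,\eta)+x$. By (F2), $D$ is Borel. By Lemma \ref{lem:closed}, its section at each $i$ is compact. The projection of $D$ on the first three coordinates is $(\TT_\eps E)_n$. This set therefore has compact sections, and by (F1) it is Borel and carries a Borel selector $e\mapsto(\eta(e),x(e))$ of $D$.

By (F2) there is a jointly Borel map $\phi(e,i')\in F^E(i,\eta(e),i')$ with integral $x(e)$. A last application of (F1) selects $w(e,i')$ from the nonempty compact set of all $z'$ with $(i',\Lambda_n(i,\eta(e),i'),z')\in E_{n+1}$ and $L(i,\eta(e),i')z'=\phi(e,i')$.
\end{proof}

Lemma \ref{lem:meas} does not say that $\TT_\eps E$ is admissible. A one-step fixed point argument is unavailable, because $\Phi_S^E$ need not have convex values. We therefore solve for the play after all the atoms simultaneously.

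\begin{lem}\label{lem:tree}
For every $\eps>0$ and $m\geq0$, the family $E^{(m)}=\TT_\eps^mE^0$ is admissible.
\end{lem}

\begin{proof}
The case $m=0$ is clear. Suppose that $E^{(0)},\dots,E^{(m-1)}$ are admissible. By Lemma \ref{lem:meas}, $E^{(m)}$ is regular. For fixed $(n,i)$, the set of $\xi$ that admit a $z$ with $(i,\xi,z)\in E_n^{(m)}$ is thus closed. So it suffices to find $z$ when $\xi=p\in\RR_+^{K_n}$.

\underline{Step 1: the tree of atoms.} A \emph{node} of depth $d\in\{0,\dots,m\}$ is a sequence $h=(i_n,\dots,i_{n+d})$ with $i_n=i$ and $\lambda_s(\{i_{s+1}\}|i_s)>0$ for $n\leq s<n+d$. There are at most countably many nodes. Write $i_h$ for the last state of $h$. If $d<m$, let $S_h$ be the set of atoms of $\lambda_{n+d}(\cdot|i_h)$, and put $C_h=S\setminus S_h$.

To each node of depth $d<m$ we attach the unknowns $(\nu_h,x_h)\in\MM_{n+d}\times Y_{n+d}$. The product $\Theta$ of these sets is a nonempty compact convex subset of a locally convex space.

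Choose $\delta\in(0,1)$ with $2M\delta\leq\eps$. Let $\nu_h^\delta$ be the mixture that gives weight $1-\delta$ to $\nu_h$ and weight $\delta$ to the uniform prescription. Starting from the weight $p$ at the root, define forwards
\[
\eta_h=(p_h,\nu_h^\delta),\qquad p_{(h,i')}=\Lambda_{n+d}(i_h,\eta_h,i')\quad(i'\in S_h).
\]
The support of $p_h$ does not depend on the unknowns. Hence $\eta_h$ is a continuous map from $\Theta$ to $\HH_{n+d}$. Put $z_h=0$ at depth $m$, and define backwards
\begin{align*}
y_h&=g(i_h,\eta_h)+x_h+\sum_{i'\in S_h}\lambda_{n+d}(\{i'\}|i_h)\,L(i_h,\eta_h,i')z_{(h,i')},\\
(z_h)_u^j&=\max_b\,(y_h)_{u,b}^j.
\end{align*}
By backward induction, $y_h$ and $z_h$ are bounded uniformly over $\Theta$ and over the nodes of a given depth. The series therefore converge uniformly, and $y_h$ and $z_h$ are continuous on $\Theta$.

\underline{Step 2: the fixed point.} To a point of $\Theta$ assign the set of all $(\nu_h',x_h')_h\in\Theta$ with the following two properties at every node $h$ of depth $d<m$:
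\begin{itemize}
\item each $\nu_h^{\prime j}(\cdot|u)$ is supported by the maximizers of $b\mapsto(y_h)_{u,b}^j$;
\item $x_h'\in\Phi_{C_h}^{E^{(m-d-1)}}(i_h,\eta_h)$.
\end{itemize}
By Step 1, the induction hypothesis and Lemma \ref{lem:closed}, this correspondence has nonempty convex values and a closed graph. It has a fixed point by the Kakutani--Fan--Glicksberg theorem.

\underline{Step 3: verification.} We show, by backward induction on the depth $d$, that at this fixed point
\[
(i_h,p_h,z_h)\in E_{n+d}^{(m-d)}.
\]
This is clear for $d=m$. For $d<m$, take an $E^{(m-d-1)}$-continuation $w$ of $(i_h,\eta_h)$ that gives $x_h$ on $C_h$. Redefine it on the countable set $S_h$ by $w(i')=z_{(h,i')}$. By the claim at depth $d+1$, it is still an $E^{(m-d-1)}$-continuation, and now (\ref{y}) gives $y=y_h$. In particular $y_h\in Y_{n+d}$. Since $\nu_h$ uses only maximizers, $\nu_h^\delta$ loses at most $2M\delta\leq\eps$. So (\ref{opt}) holds, and the claim follows. The case $d=0$ proves the lemma.
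\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:OE}]
For $m\geq1$ put $E^m=\TT_{1/m}^mE^0$. Monotonicity gives
\[
E^{m+1}\subset E^m,\qquad E^{m+1}\subset\TT_{1/(m+1)}E^m.
\]
By Lemmas \ref{lem:tree} and \ref{lem:closed}, $E^\infty=\bigcap_mE^m$ is admissible.

Let $(i,\xi,z)\in E_n^\infty$. For each $m$ there are $\eta^m$ with $\xi_{\eta^m}=\xi$ and $x^m\in\Phi_S^{E^m}(i,\eta^m)$ such that (\ref{opt}) holds with $y=g(i,\eta^m)+x^m$ and $\eps=1/(m+1)$. Along a subsequence, $(\eta^m,x^m)$ converges to some $(\eta,x)$. Then $\xi_\eta=\xi$, and Lemma \ref{lem:closed} gives $x\in\Phi_S^{E^\infty}(i,\eta)$. Condition (\ref{opt}) passes to the limit with $\eps=0$. Thus $E^\infty\subset\TT E^\infty$.

If $E\subset\TT E$, then $E\subset\TT^mE\subset\TT^mE^0$ for all $m$, so $E\subset E^*$. In particular $E^\infty\subset E^*$. Conversely, $\TT^mE^0\subset E^m$, and so $E^*=E^\infty$. Finally $\TT E^*\subset\bigcap_m\TT^{m+1}E^0=E^*$, which proves the optimality equation.

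The maps $\eta_n^*$ and $w_n^*$ come from Lemma \ref{lem:meas}. If the data do not depend on $n$, then neither does $(\TT^mE^0)_n$, and the same maps serve at every epoch.
\end{proof}

\section{The existence of sequential equilibria}

A point $e(i_0)=(i_0,\xi,z)\in E_0^*$ generates points $e(h)\in E_n^*$ by the recursion
\begin{equation}\label{rec}
\eta(h)=\eta_n^*(e(h)),\qquad e(h,i')=\big(i',\Lambda_n(i,\eta(h),i'),w_n^*(e(h),i')\big).
\end{equation}
The main result of the paper is the following.

\begin{thm}\label{thm:seq}
For the model (\ref{model}) under Assumption \ref{ass}, every game $G(i_0,p)$ has a sequential equilibrium. The set of sequential equilibrium payoff vectors is the nonempty compact set
\[
\{z:(i_0,p,z)\in E_0^*\}.
\]
For each $z$ in this set, the recursion (\ref{rec}) started at $(i_0,p,z)$ gives a sequential equilibrium with payoff vector $z$, namely
\begin{equation}\label{plan}
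\pi(h)=\mu_{\eta(h)},\qquad B(h)=P(\xi_{\eta(h)}).
\end{equation}
\end{thm}

We first prove one lemma for each condition in Definition \ref{def:seq}. A \emph{plan} is a Borel choice of $\eta(h)\in\HH_n$ for each public history $h$ at each epoch $n$. It defines $\pi$ and $B$ by (\ref{plan}). We call it \emph{Bayesian for Player $j$} if
\[
B^j(h,i')=P^j(\Lambda_n(i,\eta(h),i'))\qquad\text{for all }h,i'.
\]
For such a plan and a policy $\sigma$ of Player $j$, put $U_u^\sigma(h)=\sum_kB_u^j(h)(k)J^j(h,k;\sigma,\pi^{-j})$. By (\ref{J}) and (\ref{bayes}),
\begin{equation}\label{U}
U_u^\sigma(h)=\sum_b\sigma(b|h,u)\Big[g_{u,b}^j(i,\eta(h))+\int\sum_v\ell_{u,b,v}^j(i,\eta(h),i')U_v^\sigma(h,i')\lambda_n(\dd i'|i)\Big].
\end{equation}

\begin{lem}\label{lem:ver}
Consider a plan that is Bayesian for Player $j$. Let $z^j(h)\in[-M,M]^{K_n^j}$ be Borel. Suppose that, at every $h$, the coordinates of Player $j$ in (\ref{y}) and (\ref{opt}) hold with $\eps=0$, $\eta=\eta(h)$, $z^j=z^j(h)$ and $w^j=z^j(h,\cdot)$. Then
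\[
U_u^\sigma(h)\leq z_u^j(h)=U_u^{\pi^j}(h)\qquad\text{for all }\sigma,h,u.
\]
\end{lem}

\begin{proof}
Put $D=U^\sigma-z^j$. By (\ref{U}) and (\ref{opt}),
\begin{equation}\label{D}
D_u(h)\leq\sum_b\sigma(b|h,u)\int\sum_v\ell_{u,b,v}^j(i,\eta(h),i')D_v(h,i')\lambda_n(\dd i'|i).
\end{equation}
We claim that $D_u(h)\leq2M\sum_kB_u^j(h)(k)\beta_n^m(i,k)$ for all $m$, $h$ and $u$. For $m=0$ this is clear if $B_u^j(h)$ is a probability. If $B_u^j(h)=0$, the corresponding $g$ and $\ell$ vanish, and so does $D_u(h)$. Insert the claim for $m$ into (\ref{D}) and use (\ref{bayes}). This bounds $D_u(h)$ by
\[
2M\sum_b\sigma(b|h,u)\sum_{k,a}W_{u,b}^j(k,a)\int\sum_{k'}f_n(i',k'|i,k,a)\beta_{n+1}^m(i',k')\lambda_n(\dd i'|i),
\]
which gives the claim for $m+1$. Proposition \ref{prop:beta} now yields $D\leq0$. For $\sigma=\pi^j$, (\ref{D}) is an equality, and the same argument applies to $-D$.
\end{proof}

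Consistency requires one sequence of perturbed profiles that works at uncountably many histories. The perturbation at an epoch must be chosen before the later states are known. The next lemma shows that any such choice can be continued. Fix a compatible metric $d_n$ on $\WW(K_n\sqcup I_n^+)$.

\begin{lem}\label{lem:lift}
Let $\eta\in\HH_n$, and let $p_r\in\RR_+^{K_n}$ converge to $\xi_\eta$ in $\XX_n$. Then $\inf_\mu d_n((p_r,\mu),\eta)\to0$, where $\mu$ ranges over the completely mixed prescriptions with rational entries.
\end{lem}

\begin{proof}
We may assume that all $p_r$ have the same support $C$. Use the logarithmic coordinates $x=\log p\in\RR^C$ and $y=\log\mu\in\RR^{I_n^+}$, and ignore for the moment the normalization of $\mu$. The point $\eta$ assigns a limit $\eta(\psi)\in[-\infty,\infty]$ to each integer linear form $\psi(x,y)$. Since $-\psi$ is also such a form, a basic neighbourhood of $\eta$ is described on these vectors by a finite system
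\begin{equation}\label{sys}
\psi_t(x,y)>\gamma_t\quad(t=1,\dots,s),\qquad\text{where }\gamma_t\in\RR\text{ and }\gamma_t<\eta(\psi_t).
\end{equation}

By Fourier--Motzkin elimination, (\ref{sys}) is solvable in $y$ if and only if $x$ satisfies a finite list of inequalities $\sum_tm_t\psi_t>\sum_tm_t\gamma_t$. In each of them the sum runs over a nonempty set of indices, the $m_t$ are positive integers, and $\psi=\sum_tm_t\psi_t$ does not involve $y$. No $\eta(\psi_t)$ equals $-\infty$, and $p_r\to\xi_\eta$. Hence
\[
\lim_r\psi(\log p_r)=\eta(\psi)=\sum_tm_t\eta(\psi_t)>\sum_tm_t\gamma_t.
\]
So (\ref{sys}) is solvable at $x=\log p_r$ for all large $r$.

It follows that there are positive vectors $\tilde\mu_r$ with $(p_r,\tilde\mu_r)\to\eta$. Their entries converge to those of $\mu_\eta$, so each sum $\sum_b\tilde\mu_r^j(b|u)$ tends to $1$. Dividing by these sums multiplies each monomial by a factor tending to $1$, and so preserves the limit $\eta$. Finally, we pass to rational prescriptions by continuity.
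\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seq}]
The set in the statement is nonempty and compact by Theorem \ref{thm:OE}.

\underline{Step 1: sequential rationality.} The plan given by (\ref{rec}) satisfies
\begin{equation}\label{chain}
\xi_{\eta(i_0)}=p,\qquad\xi_{\eta(h,i')}=\Lambda_n(i,\eta(h),i').
\end{equation}
It is therefore Bayesian for every player. Apply Lemma \ref{lem:ver} to the third component of $e(h)$. This gives Definition \ref{def:seq}(ii) and shows that the payoff vector is $z$.

\underline{Step 2: consistency.} Enumerate the rational completely mixed prescriptions. We define $\pi_r$ epoch by epoch. The weight $p^{\pi_r}(h)$ depends only on the earlier epochs. Given this weight, let $\pi_r(h)$ be the first $\mu$ for which $d_n((p^{\pi_r}(h),\mu),\eta(h))$ is less than its infimum plus $1/r$. This is a Borel, completely mixed profile.

If $p^{\pi_r}(h)\to\xi_{\eta(h)}$, then Lemma \ref{lem:lift} gives $(p^{\pi_r}(h),\pi_r(h))\to\eta(h)$. By (\ref{chain}) and the continuity of $\Lambda_n$, we then have $p^{\pi_r}(h,i')\to\xi_{\eta(h,i')}$ for every $i'$. By induction, these convergences hold at every history. Since $P$ and $\eta\mapsto\mu_\eta$ are continuous, Definition \ref{def:seq}(i) holds.

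\underline{Step 3: the converse.} Let $(\pi,B)$ be any sequential equilibrium, with approximating profiles $\pi_r$ and payoffs $z(h)$. Put $\eta_r(h)=(p^{\pi_r}(h),\pi_r(h))$. For a history $h$ with initial segments $h_0,\dots,h_n$, let $\mathscr L(h)$ be the set of limit points of the sequence
\[
(\eta_r(h_0),\dots,\eta_r(h_n))\in\HH_0\times\dots\times\HH_n.
\]
This set is nonempty and compact. Its graph is Borel, being the zero set of a lower limit of Borel distances. By compactness, each point of $\mathscr L(h)$ extends to a point of $\mathscr L(h,i')$, for every $i'$. Successive applications of (F1) thus give a plan with $(\eta(h_0),\dots,\eta(h_n))\in\mathscr L(h)$ for all $h$. By continuity, this plan satisfies (\ref{plan}) and (\ref{chain}). In particular $z(\cdot)$ is Borel.

Apply (\ref{U}) to $\pi^j$ and to the policies that differ from $\pi^j$ only at $(h,u)$. Together with Definition \ref{def:seq}(ii), this shows that (\ref{y}) and (\ref{opt}) hold at $h$, with $w=z(h,\cdot)$ and $\eps=0$. The triples $(i,\xi_{\eta(h)},z(h))$ therefore form a family $E$ with $E\subset\TT E$. Theorem \ref{thm:OE} gives $(i_0,p,z(i_0))\in E_0^*$.
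\end{proof}

We summarize the construction below. Like the algorithms of \cite{CGL}, it is an exact recursion that takes the solution of the optimality equation as input. Some memory beyond the state and the posterior is unavoidable, since stationary equilibria may fail to exist even under complete information \cite{LM}.

\begin{algo}[sequential equilibrium]\label{alg1}
{\bf Input:} the maps $\eta_n^*,w_n^*$ and a point $e_0=(i_0,p,z)\in E_0^*$. For $n=0,1,\dots$:
\begin{enumerate}
\item Compute $\eta_n=\eta_n^*(e_n)$. Player $j$ draws his action from $\mu_{\eta_n}^j(\cdot|k_n^j)$.
\item On observing $i_{n+1}$, set $e_{n+1}=(i_{n+1},\Lambda_n(i_n,\eta_n,i_{n+1}),w_n^*(e_n,i_{n+1}))$.
\end{enumerate}
{\bf Output:} a sequential equilibrium of $G(i_0,p)$ with payoff vector $z$.
\end{algo}

\section{Zero-sum games and the existence of optimal policies}

In this section $N=2$ and $c_n^2=-c_n^1$. Let $\mathscr V$ be the class of sequences $V=(V_n)$ of Borel functions on $S\times\RR_+^{K_n}$ such that $|V_n(i,p)|\leq C\|p\|$ for some constant $C$. For $V\in\mathscr V$ and $\mu=(\mu^1,\mu^2)\in\MM_n$, put
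\[
R_n^{\mu^1,\mu^2}V(i,p)=\sum_{k,a}p(k)\mu(a|k)r_n^1(i,k,a)+\int V_{n+1}(i',\Lambda_n(i,p,\mu,i'))\lambda_n(\dd i'|i).
\]
We say that a policy \emph{has memory} $\zeta_n$ if its mixed action at epoch $n$ is a Borel function of $\zeta_n$ and the player's type, and $\zeta_{n+1}$ is a Borel function of $(\zeta_n,i_{n+1})$. In the theorem below, these functions can be taken independent of $n$ when the data are.

\begin{thm}\label{thm:zs}
Consider a two-player zero-sum model (\ref{model}) under Assumption \ref{ass}.
\begin{itemize}
\item[(a)] Each game $G_n(i,p)$ has a value $V_n^*(i,p)$, and $V^*$ is the unique solution in $\mathscr V$ of
\begin{equation}\label{shapley}
V_n(i,p)=\max_{\mu^1}\inf_{\mu^2}R_n^{\mu^1,\mu^2}V(i,p)=\min_{\mu^2}\sup_{\mu^1}R_n^{\mu^1,\mu^2}V(i,p).
\end{equation}
\item[(b)] Player 2 has an optimal policy with memory $(i,P^1,z^1)$, which consists of the public state and, for each type of Player 1, a belief and a promised payoff. The symmetric statement holds for Player 1.
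\item[(c)] Suppose that every $K_n^2$ is a singleton. Then the memory of Player 1 reduces to $(i,\bar p)$, where $\bar p$ is the belief of Player 2. The memory of Player 2 reduces to $i$, $z^1$ and the set of types compatible with the public history.
\end{itemize}
\end{thm}

\begin{proof}
(a) By (F1), choose $z=z_n(i,p)$ in a Borel way with $(i,p,z)\in E_n^*$. Algorithm \ref{alg1} gives a Nash equilibrium of $G_n(i,p)$, that is, a pair of optimal policies $(\pi^1,\pi^2)$. These are jointly Borel in $(i,p)$ and the history. The value is $V_n^*(i,p)=\sum_kp(k)z_{k^1}^1$, so $V^*\in\mathscr V$.

Let $(\bar\mu^1,\bar\mu^2)$ be the first prescription of $(\pi^1,\pi^2)$. Given $\mu^1$, let Player 1 use $\mu^1$ at epoch $n$ and then follow his optimal policy in $G_{n+1}(i',\Lambda_n(i,p,(\mu^1,\bar\mu^2),i'))$. This is a Borel policy. By (\ref{J}), it earns at least $R_n^{\mu^1,\bar\mu^2}V^*(i,p)$ against $\pi^2$. It earns at most $V_n^*(i,p)$, because $\pi^2$ is optimal. With the symmetric argument we get
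\[
R_n^{\mu^1,\bar\mu^2}V^*(i,p)\leq V_n^*(i,p)\leq R_n^{\bar\mu^1,\mu^2}V^*(i,p)\qquad\text{for all }\mu^1,\mu^2,
\]
which proves (\ref{shapley}).

Let $V\in\mathscr V$ be another solution, with $|V_n-V_n^*|\leq C\|p\|$. For every $\mu$,
\[
\int\sum_{k'}\Lambda_n(i,p,\mu,i')(k')\beta_{n+1}^m(i',k')\lambda_n(\dd i'|i)\leq\sum_kp(k)\beta_n^{m+1}(i,k).
\]
By induction on $m$, $|V_n-V_n^*|(i,p)\leq C\sum_kp(k)\beta_n^m(i,k)$. Proposition \ref{prop:beta} gives $V=V^*$.

(b) Put $\Pi(i,\xi,z)=(i,P^1(\xi),z^1)$. The fibres of $\Pi$ in $E_n^*$ are compact. By (F1), $\Pi(E_n^*)$ is Borel, and $\Pi$ has a Borel right inverse $s_n:\Pi(E_n^*)\to E_n^*$. Take $(i_0,p,z)\in E_0^*$, put $\zeta(i_0)=\Pi(i_0,p,z)$, and define
\begin{equation}\label{dual}
\begin{gathered}
e(h)=s_n(\zeta(h)),\qquad\eta(h)=\eta_n^*(e(h)),\\
\zeta(h,i')=\Pi\big(i',\Lambda_n(i,\eta(h),i'),w_n^*(e(h),i')\big).
\end{gathered}
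\end{equation}
The map $s_n\circ\Pi$ preserves $P^1$ and $z^1$. Hence this plan is Bayesian for Player 1, and Lemma \ref{lem:ver} applies with $j=1$. The policy $\pi^2(h)=\mu_{\eta(h)}^2$ has memory $\zeta(h)$, and it holds Player 1 to at most $\sum_kp(k)z_{k^1}^1=V_0^*(i_0,p)$.

(c) Now $P_u^1(\xi)$ is the point mass at $u$ if $u$ lies in the support of $\xi$, and is zero otherwise. So $P^1(\xi)$ records only this support, which proves the statement about Player 2.

Let $(i,\xi,z)\in E_n^*$ and $\bar p=P^2(\xi)$, and run (\ref{rec}) from this point. By Lemma \ref{lem:ver}, Player 2 plays a best reply under the belief $\bar p$ and receives $z^2$. Each type in the support of $\xi$, which contains that of $\bar p$, also plays a best reply. The profile is thus a saddle point of $G_n(i,\bar p)$, and $z^2=-V_n^*(i,\bar p)$. Hence $(i,\bar p)$ determines the memory $(i,P^2,z^2)$ of Player 1.
\end{proof}

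In the model of \cite{CGL}, the weight $\Lambda_n$ that follows the action $a$ of Player 1 is a multiple of $(p(k)\mu^1(a|k))_k$. Since $V^*$ is positively homogeneous in $p$, (\ref{shapley}) becomes the equation of \cite[Theorem 3.1]{CGL}. The set of compatible types is almost surely constant in that model. So Player 1 needs only the state and the posterior, and Player 2 only the state and $z^1$.

\begin{algo}[optimal policy for Player 2]
{\bf Input:} the maps $\eta_n^*,w_n^*,s_n$ and $\zeta_0=\Pi(i_0,p,z)$, where $(i_0,p,z)\in E_0^*$. For $n=0,1,\dots$:
\begin{enumerate}
\item Compute $\eta_n=\eta_n^*(s_n(\zeta_n))$ and draw the action from $\mu_{\eta_n}^2(\cdot|k_n^2)$.
\item On observing $i_{n+1}$, compute $\zeta_{n+1}$ by (\ref{dual}).
\end{enumerate}
{\bf Output:} an optimal policy for Player 2 in $G(i_0,p)$.
\end{algo}

\begin{rem}\label{rem:err}
When actions are observed, $i_{n+1}$ contains the last action of Player 1, and the new promise may depend on it, as in \cite{DM,GO}. In the July 2021 version of \cite[Proposition 5.7 and Algorithm 2]{CGL}, the new dual vector depends only on the next physical state. With one state and a fixed rule for ties, the resulting policy ignores the actions of Player 1. Such a policy need not be optimal.

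For example, let the type and both actions lie in $\{1,2\}$, with a uniform prior and reward rate $\one_{\{a=b=k\}}$. Let all sojourn times equal $1$, and let $e^{-\alpha}=1/2$. Against any policy that ignores his actions, Player 1 earns $1/(2\alpha)$ by playing $a=k$. Now let Player 2 randomize uniformly at epoch $0$ and then play $b_n\neq a_{n-1}$. Epoch $n\geq1$ pays only if $a_n=k\neq a_{n-1}$. Thus $\alpha$ times the payoff is at most $\frac14+\frac18+\frac1{32}+\dots=\frac5{12}$ if $a_0=k$, and at most $\frac14+\frac1{16}+\dots=\frac13$ otherwise. The existence statement \cite[Theorem 5.9]{CGL} remains true, by Theorem \ref{thm:zs}.
\end{rem}

\section{Non-existence with countably many types}

The finiteness of the type sets allowed us to apply (F2)--(F4) in finite dimension. The last result shows that the conclusion itself can fail without it.

\begin{thm}\label{thm:ex}
For every $\alpha>0$ there is a two-player general-sum semi-Markov game that has no Nash equilibrium and has the following properties. It has six physical states, finite action sets, bounded reward rates and sojourn times in $[1,2]$. States, actions and sojourn times are public. The only private information is a fixed type, which lies in a countable set and is known to Player 1.
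\end{thm}

The types will act as auditors who force Player 2 to solve a functional equation over a Bernoulli shift. The use of an ergodic obstruction to measurable equilibria is due to Simon \cite{Sim}; see also Hellman \cite{Hel}. In their games several players have a continuum of private signals. Here the only continuous variable is public.

\begin{proof}
\underline{Step 1: the game.} Let $\Omega$ be the set of sequences
\[
\omega=(\chi;(\epsilon_0,\delta_0),(\epsilon_1,\delta_1),\dots)
\]
with entries in $\{-1,1\}$, and let $\gamma$ be the law under which the entries are independent fair signs. The map $\theta\omega=(-\chi;(\epsilon_1,\delta_1),(\epsilon_2,\delta_2),\dots)$ preserves $\gamma$. A \emph{cylinder} $C$ is obtained by fixing $\chi$ and the first $n\geq1$ pairs. Write $\chi_C$ and $\epsilon_C$ for the values of $\chi$ and $\epsilon_0$ on $C$. For a bounded Borel function $v$, put $(\Gamma v)(\omega)=\epsilon_0v(\theta\omega)$. Then
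\begin{equation}\label{adj}
\int_C\Gamma v\,\dd\gamma=\frac{\epsilon_C}4\int_{\theta C}v\,\dd\gamma.
\end{equation}

The types are $0$ and the pairs $(C,s)$, where $C$ is a cylinder and $s=\pm1$. The prior $p$ is any probability with full support. Put $D_0=\Omega$ and $D_{(C,s)}=C\cup\theta C$, and fix a Borel injection $\tau:\Omega\to[1,2]$. The physical states are an initial state, an absorbing state and the four points of $\{-1,1\}^2$. Rewards vanish in the first two states. Sojourn times equal $1$ unless stated otherwise.

At epoch $0$, Player 1 chooses \emph{In} or \emph{Out}, and Player 2 has a single action. \emph{Out} leads to the absorbing state. If type $k$ chooses \emph{In}, then $\omega$ is drawn from
\[
\kappa_k\,e^{\alpha\tau(\omega)}\one_{D_k}(\omega)\gamma(\dd\omega),
\]
where $\kappa_k>0$ is the normalizing constant. The sojourn time is $\tau(\omega)$, so both players learn $\omega$. The next state is $(\chi,\delta_0)$.

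There Player 1 chooses $a\in\{-1,1\}$ and Player 2 chooses $(b,b')\in\{-1,1\}^2$. The reward rates are as follows, and the game then moves to the absorbing state.
\[
\begin{array}{l|c|c}
&c^1&c^2\\\hline
\text{type }0&2+a(b+\delta_0/2)&ab'\\
\text{type }(C,s),\ \chi=\chi_C&sb&-sb\\
\text{type }(C,s),\ \chi\neq\chi_C&-s\epsilon_Cb'/4&0
\end{array}
\]

\underline{Step 2: the payoffs.} Consider any profile. Let $x_k$ be the probability that type $k$ enters. Let $u(\omega)$ and $v(\omega)$ be the means of $b$ and $b'$, and let $w(\omega)$ be the mean of $a$ for type $0$. The players can choose these to be arbitrary Borel functions with values in $[-1,1]$. We drop the common factor $(1-e^{-\alpha})/\alpha$ from all payoffs.

By entering, type $0$ receives $\kappa_0\int(2+w(u+\delta_0/2))\dd\gamma>0$. By (\ref{adj}), type $k=(C,s)$ receives $\kappa_kd_k$, where
\[
d_k=s\int_C(u-\Gamma v)\dd\gamma.
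\]
Player 2 receives
\[
p(0)x_0\kappa_0\int wv\,\dd\gamma-\sum_{k=(C,s)}p(k)x_k\kappa_k\,s\int_Cu\,\dd\gamma.
\]
The series converges absolutely, since $\kappa_k\gamma(D_k)\leq1$.

\underline{Step 3: the equilibrium conditions.} Suppose that the profile is a Nash equilibrium. Then $x_0=1$, and $x_kd_k=\max(d_k,0)$ for $k\neq0$. If Player 2 replaces $u$ by $\Gamma v$ and keeps $v$, he gains
\[
\sum_{k\neq0}p(k)\kappa_kx_kd_k=\sum_{k\neq0}p(k)\kappa_k\max(d_k,0).
\]
Hence $d_k\leq0$ for all $k\neq0$. Both signs $s$ occur, so $u-\Gamma v$ integrates to zero over every cylinder. Therefore
\begin{equation}\label{e1}
u=\Gamma v\qquad\gamma\text{-a.e.}
\end{equation}
The optimality of $w$ for type $0$, and then that of $v$ for Player 2, give
\begin{equation}\label{e2}
v=w=\operatorname{sgn}(u+\delta_0/2)\qquad\gamma\text{-a.e. on }\{u\neq-\delta_0/2\}.
\end{equation}

\underline{Step 4: the contradiction.} By (\ref{e1}), $u$ is independent of $\delta_0$, and $|u|$ has the same law as $|v|$. With (\ref{e2}) this gives
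\[
\gamma(|v|<1)\leq\gamma(u=-\delta_0/2)=\tfrac12\gamma(|u|=\tfrac12)\leq\tfrac12\gamma(|v|<1).
\]
So $|u|=|v|=1$ almost everywhere, and (\ref{e2}) yields $v=u$. Iterating (\ref{e1}), we obtain
\[
u=\epsilon_0\epsilon_1\cdots\epsilon_{n-1}\,(u\circ\theta^n)\qquad\gamma\text{-a.e., for every }n\geq1.
\]
Let $C$ be a cylinder that fixes fewer than $n$ pairs. The sign $\epsilon_{n-1}$ has mean zero and is independent of $\one_C\,\epsilon_0\cdots\epsilon_{n-2}\,(u\circ\theta^n)$. Hence $\int_Cu\,\dd\gamma=0$. This holds for every cylinder, so $u=0$ almost everywhere, contradicting $|u|=1$.
\end{proof}

If the prior in this example is restricted to any finite set of types, the game satisfies Assumption \ref{ass} and has a sequential equilibrium by Theorem \ref{thm:seq}.

\end{document}
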